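\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\begin{document}

\title{The Limits of Tournament Robustness\\ without a Strongest Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{knockout tournament}, $n$ players are seeded at the leaves of a binary tree, and each inner vertex is a game between the winners at its two children. Efremenko, Molter, and Zehavi showed that if players may be seeded repeatedly, then a tree of height $O(\log n+k)$ lets a strongest player win even if $k$ games on every leaf-to-root path are manipulated. They asked whether this height also suffices when there is no strongest player.

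We show that it does not. Among trees that seed every player and whose winner can never be changed by such manipulations, the least height is $\Theta(k\log n)$ for $k\ge\log n\log\log n$, and it is $\Omega(k\log n/\log\log n)$ for every $k$. This holds no matter which rule the tree uses to pick its winner. The weaker goal of always electing some good player is also limited. Among the tournament solutions that depend only on the games within the top cycle, which include the Copeland, Banks, and uncovered sets, the top cycle itself is the only one that can be guaranteed with height $O(\log n+k)$.
\end{abstract}

\section{Introduction}

A \emph{knockout tournament} selects one of $n$ players through pairwise games arranged in a binary tree. In social choice, such trees are known as \emph{voting trees}. There, the games are majority votes, and a candidate may occupy many leaves~\cite{FPS11,IIL14,Las97}. Much is known about how a manipulator can exploit the format by choosing the seeding or by bribing players; see~\cite{Suk21} for a survey.

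Efremenko, Molter, and Zehavi~\cite{EMZ25} asked what the organizer can do in response. Their manipulator may change the outcomes of up to $k$ games on every leaf-to-root path. Using codes for channels with feedback, they constructed trees of height $O(\log n+k)$ that are always won by the \emph{strongest player}, that is, by a player who beats all others, if there is one. For $k=\Theta(\log n)$, this tolerates a constant fraction of manipulated games on every path with polynomially many games.

\subsection{Robustness without a Strongest Player}

Results in sports and majority votes can both be cyclic, and then no player is strongest. It is noted in~\cite{EMZ25} that height $O(k\log n)$ suffices in this setting, and it is left open whether height $O(\log n+k)$ does. The question has two natural readings, and we treat both.

The first is that manipulation should have no effect. We call a tree \emph{$k$-stable} if, no matter who beats whom, $k$ manipulations per path cannot change its winner. We do not prescribe who this winner is. We only require that every player is seeded somewhere.

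The second reading allows the winner to change, as long as it remains a good player. The standard formalizations of ``good'' are the \emph{tournament solutions}~\cite{BBH16,Las97}. The most permissive classical one is the \emph{top cycle}, the smallest nonempty set of players who beat everyone outside the set. The uncovered set and the Banks, Copeland, Slater, and bipartisan sets are more selective. Each of them is \emph{determined by the top cycle}: deleting the players outside the top cycle does not change it.

\subsection{Main Technical Contribution}

Our results are summarized below. The formal statements are Corollaries~\ref{cor:stable} and~\ref{cor:solutions}.

\begin{theorem}[\textbf{Informal}]\label{thm:informal}
Consider trees that seed each of $n\ge4$ players, and allow $k\ge2$ manipulations on every leaf-to-root path.
\begin{itemize}
\item \textbf{[Stability.]} The least height of a $k$-stable tree is $\Theta(k\log n)$ if $k\ge \log n\log\log n$. For every $k$, it is $\Omega(k\log n/\log\log n)$.
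\item \textbf{[Quality.]} A winner in the top cycle can be guaranteed with height $O(\log n+k)$. Every other fixed tournament solution that is determined by the top cycle requires height
\[
\Omega\bigl(k\cdot\min\{\log n,\ k/\log k\}\bigr).
\]
\end{itemize}
\end{theorem}

Thus, protecting each game of an ordinary bracket separately is an optimal way to obtain stability, up to a constant factor for $k\ge\log n\log\log n$ and up to a factor $O(\log\log n)$ in general. In a stable tree, the ratio of $k$ to the height is always $O(\log\log n/\log n)$. For $k=\Theta(\log n)$, a stable complete tree has $n^{\Omega(\log n/\log\log n)}$ games.

The core of the paper is a stronger statement (Theorem~\ref{thm:main}). Fix any strongly connected pattern $H$ of results among at least three players, and take any tree that protects strongest players and is lower than the displayed bound, with a constant depending on $H$. Then $H$ can be placed on top of an otherwise linear ranking so that the manipulator can make \emph{any member of $H$} win. If $H$ is a three-cycle, this instance differs from a linear ranking in the result of a single pair.

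As a warm-up, we prove that reproducing the winner of the ordinary bracket requires height more than $k\log n$, for every $k$ (Theorem~\ref{thm:bracket}).

\subsection{Comparison with Other Work on Robustness}

A manipulated game is a \emph{short-circuit error} in the sense of Kleitman, Leighton, and Ma~\cite{KLM97}: a faulty gate forwards one of its inputs. Kalai, Lewko, and Rao~\cite{KLR12} showed that every Boolean formula can be made resilient to a constant fraction of such errors on every path with polynomial overhead. Braverman, Efremenko, Gelles, and Yitayew~\cite{BEGY19} improved the fraction, and proved that $1/5$ cannot be reached with subexponential overhead. Efremenko et al.~\cite{EHK22} obtained a constant fraction for circuits, with quasi-polynomial overhead. These results and~\cite{EMZ25} might suggest that a constant fraction is always affordable. We show that for games with cyclic results, no constant ratio of errors to height is possible at any size. To our knowledge, the only lower bounds on the height previously available for our problem are those that already hold with a strongest player, and these are $O(\log n+k)$.

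Without errors, the winner of a voting tree that seeds every player lies in the top cycle~\cite{Mil77}. Suitable trees achieve more, such as a winner in the Banks set~\cite{Las97}. Fischer, Procaccia, and Samorodnitsky~\cite{FPS11} and Iglesias, Ince, and Loh~\cite{IIL14} studied how many players the winner can be guaranteed to beat. The latter paper also uses three classes of players that beat each other cyclically, as we do in Section~\ref{sec:small}.

\subsection{Why Cycles Obstruct Error Correction}

A wrong player who meets the strongest player loses, unless that game is manipulated too. In the presence of cycles, a wrong player may beat the rightful winner and advance for free. It can only be stopped by a sibling subtree all of whose possible winners beat it. That subtree must in turn keep some other player from winning, against the \emph{same} number of manipulations.

We follow this regress down the tree for all placements of $H$ at once. For each placement, we track a player who cannot win at the current vertex. A random walk loses few manipulations for every placement, and a counting argument steers the walk away from the leaves. The count shrinks only by a constant factor per $k/4$ levels, on average.

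Two ingredients are borrowed. The first is that a robust gate has an equally robust input, as used in~\cite{BEGY19}. The second is an exponential potential function, in the tradition of Berlekamp~\cite{Ber64}, Spencer~\cite{Spe92}, and Littlestone and Warmuth~\cite{LW94}.

\section{Tournaments and Manipulation}

We use the model of~\cite{EMZ25}. Since all our requirements quantify over all possible results, we identify seed positions with players. Logarithms are to base two, except for $\ln$.

\subsection{Knockout Tournaments}

Let $N=\{1,\dots,n\}$ with $n\ge2$ be the set of players. A \emph{tournament tree} $T$ is a finite rooted tree in which every inner vertex has two children, every leaf is labeled with a player, and every player labels at least one leaf. A vertex \emph{hangs off} a downward path if it is the sibling of a vertex of the path other than the first one.

A \emph{winner function} is a map $w:N\times N\to N$ with $w(x,y)=w(y,x)\in\{x,y\}$. (Symmetry is not demanded in~\cite{EMZ25}. Demanding it only strengthens lower bounds.) Player $x$ \emph{beats} $y$ if $x\ne y$ and $w(x,y)=x$. This defines a \emph{tournament graph}, that is, an orientation of the complete graph, with arcs from winners to losers.

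When $T$ is conducted, the winner at a leaf is its label. The winner at an inner vertex is one of the winners $x,y$ at its children, and the game is \emph{manipulated} if this is not $w(x,y)$.

\begin{definition}
For a vertex $v$ and $j\ge0$, let $W^w_j(v)$ be the set of players who can win at $v$ if at most $j$ games are manipulated on every path from a leaf to $v$. Let $W^w_{-1}(v)=\emptyset$. The only member of $W^w_0(v)$ is the \emph{honest winner} at $v$.
\end{definition}

We omit $w$ when it is clear, and write $W_j^w(T)$ for the set at the root.

\subsection{Robustness, Stability, and Tournament Solutions}

A \emph{tournament solution} $F$ assigns to every tournament graph a nonempty set of its vertices, in a way that is invariant under isomorphism. It is \emph{determined by the top cycle} if it has the same value on every tournament graph and on the subgraph induced by its top cycle. That subgraph is always strongly connected.

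\begin{definition}
A tournament tree $T$
\begin{itemize}
\item is \emph{$k$-robust} if $W^w_k(T)=\{a\}$ whenever $a$ beats all other players under $w$;
\item is \emph{$k$-stable} if $|W^w_k(T)|=1$ for every $w$;
\item \emph{$k$-guarantees} $F$ if $W^w_k(T)\subseteq F(w)$ for every $w$.
\end{itemize}
\end{definition}

A strongest player is always the honest winner of $T$, so $k$-stable trees are $k$-robust. The same holds for trees that $k$-guarantee a solution determined by the top cycle. We use the following known result only for an upper bound.

\begin{theorem}[\cite{EMZ25}]\label{thm:emz}
For all $n$ and $k$, there is a $k$-robust tournament tree of height $O(\log n+k)$.
\end{theorem}

\section{Possible Winners and Secure Sets}

In this section, we collect the basic properties of the sets $W_j(v)$ and derive the two upper bounds.

\subsection{Moving between a Vertex and Its Children}

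\begin{lemma}\label{lem:basic}
Let $v$ have children $u,u'$ and let $j\ge0$. Then
\begin{equation}\label{eq:rec}
W_j(v)=\{w(x,y): x\in W_j(u),\ y\in W_j(u')\}\ \cup\ W_{j-1}(u)\ \cup\ W_{j-1}(u').
\end{equation}
In particular, the following hold.
\begin{itemize}
\item[(a)] $W_j(v)$ contains the honest winner at every vertex at most $j$ levels below $v$.
\item[(b)] If $x\in W_j(u)$ and some player in $W_j(u')$ does not beat $x$, then $x\in W_j(v)$.
\end{itemize}
\end{lemma}
\begin{proof}
If the game at $v$ is honest, the two subtrees can be manipulated independently, with $j$ manipulations per path each. If it is manipulated, each subtree has at most $j-1$ manipulations per path. Conversely, a player in $W_{j-1}(u)$ wins at $v$ if we play honestly below $u'$ and manipulate $v$ when necessary. This proves~\eqref{eq:rec}. Part (a) follows by induction on the distance, and (b) is immediate.
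\end{proof}

\begin{observation}\label{obs:height}
A $k$-robust tree has height greater than $k$.
\end{observation}

Indeed, by Lemma~\ref{lem:basic}(a), the label of a leaf of depth at most $k$ could win even when another player is strongest.

\begin{definition}
For $j\ge0$, a set $G\subseteq N$ is \emph{$j$-secure} at $v$ if $W^w_j(v)\subseteq G$ for some winner function $w$.
\end{definition}

\begin{lemma}\label{lem:secure}
Let $G$ be $j$-secure at $v$. If $v$ is a leaf, then $G$ contains its label. Otherwise, $G$ is $j$-secure at some child of $v$, and if $j\ge1$, it is $(j-1)$-secure at both children.
\end{lemma}
\begin{proof}
The claim for leaves is clear. Let $v$ have children $u,u'$ and let $W_j^w(v)\subseteq G$. If both $W^w_j(u)$ and $W^w_j(u')$ contained a player outside $G$, then so would $W^w_j(v)$, by~\eqref{eq:rec}. The last claim also follows from~\eqref{eq:rec}.
\end{proof}

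\subsection{Two Upper Bounds}

\begin{proposition}\label{prop:tc}
Every $k$-robust tree $k$-guarantees the top cycle.
\end{proposition}
\begin{proof}
Let $X$ be the top cycle of $w$. We show by induction, from the leaves to the root, that $W^w_j(v)\subseteq X$ whenever $X$ is $j$-secure at $v$. This is clear at a leaf. At an inner vertex, Lemma~\ref{lem:secure} and induction give $W^w_{j-1}\subseteq X$ at both children and $W^w_j\subseteq X$ at one of them. An honest game involving a member of $X$ is won by a member of $X$, so~\eqref{eq:rec} completes the step. Finally, robustness makes every nonempty set $k$-secure at the root.
\end{proof}

The next proposition spells out the $O(k\log n)$ bound noted in~\cite{EMZ25}.

\begin{proposition}\label{prop:upper}
For all $n$ and $k$, there is a $k$-stable tree of height at most $(2k+1)\lceil\log n\rceil$.
\end{proposition}
\begin{proof}
Let $A$ and $B$ be $k$-stable trees on two sets of players. For $0\le i,j\le k$, let $R(i,-1)=A$ and $R(-1,j)=B$, and let $R(i,j)$ be a root with subtrees $R(i,j-1)$ and $R(i-1,j)$. The copies of $A$ and $B$ in $R(k,k)$ are rooted at depth at most $2k+1$.

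Fix $w$, and let $a$ and $b$ be the winners of $A$ and $B$. Then $W_k(R(i,j))\subseteq\{a,b\}$. By symmetry, assume $w(a,b)=a$. Induction on $i+j$ using~\eqref{eq:rec} gives $W_i(R(i,j))=\{a\}$ for all $i\ge0$. So $R(k,k)$ is $k$-stable and has winner $w(a,b)$. Apply this construction to every game of a bracket of height $\lceil\log n\rceil$, from the bottom up.
\end{proof}

\section{Lower Bounds on the Height}

We begin with trees that reproduce the ordinary bracket, where the regress is easy to see. Then we prove the main theorem. Finally, we give a separate argument for small $k$ and combine the bounds.

\subsection{The Case of the Ordinary Bracket}

For $n=2^t$, the \emph{ordinary bracket} is the complete binary tree with leaves $1,\dots,n$ from left to right.

\begin{theorem}\label{thm:bracket}
Let $n=2^t$ and $k\ge1$. A $k$-stable tree whose winner is, for every $w$, the honest winner of the ordinary bracket has height greater than $k\log n$.
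\end{theorem}
\begin{proof}
Give player $x$ the \emph{rank} $\lceil\log x\rceil$. If two ranks differ by exactly one, let the higher rank win. If they differ by more, let the lower rank win. Decide the other games arbitrarily. By induction, the bracket on the first $2^i$ players is won by a player of rank $i$.

Take a path from the root to a leaf labeled $1$, which has rank $0$. Let $v_i$ denote its vertex of depth $ik$. Suppose that $i<t$, that $v_i$ exists, and that all players in $W_k(v_i)$ have rank at least $t-i$. This holds for $i=0$. By Lemma~\ref{lem:basic}(a), all honest winners at most $k$ levels below $v_i$ have rank at least $t-i$. Hence the path continues for more than $k$ levels, and $v_{i+1}$ exists. A player of rank at most $t-i-2$ beats all these honest winners. If such a player were in $W_k(v_{i+1})$, it would be in $W_k(v_i)$ by Lemma~\ref{lem:basic}(b). So all players in $W_k(v_{i+1})$ have rank at least $t-i-1$. By induction, the path is longer than $tk$.
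\end{proof}

This proof exploits that the winner of the bracket may be far from another player in the tournament graph. A designer who is free to choose the winner can avoid this, so the general case needs a different argument.

\subsection{The General Case}

Let $H$ be a strongly connected tournament graph on a set $V$ of $m\ge3$ vertices, which we call \emph{roles}. A \emph{placement} is an injective map $\ph:V\to N$. It defines a winner function $w_\ph$ as follows. The players in $\ph(V)$ play each other according to $H$ and beat all other players. Among the other players, the smaller number wins. Thus $\ph(V)$ is the top cycle. We write $W^\ph_j$ for $W^{w_\ph}_j$.

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let $T$ be a $k$-robust tree of height $h$. Suppose that $\ph(V)\not\subseteq W^\ph_k(T)$ for every placement $\ph$. Then
\[
h\ \ge\ \frac{k\,\ell}{50\log m},\qquad\text{where}\quad
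\ell=\left\lfloor\min\left\{\log n,\ \frac{k}{600\,m^2\log k}\right\}\right\rfloor .
\]
\end{theorem}

If $\ell<20\log m$, this follows from Observation~\ref{obs:height}. If $h>k^2$, it follows from $\ell\le k$. For the rest of this subsection, we assume $\ell\ge20\log m$ and $h\le k^2$. In particular, $k\ge600m^2$. Set
\[
r=\lfloor k/4\rfloor,\qquad q=12m^2\ell,\qquad \eps=\frac{q}{6r},\qquad P=\lfloor r/q\rfloor .
\]
We have $r\ge k/5$ and $q\le r/(10\log k)$, and hence $P\ge5\log k$. It follows that
\begin{equation}\label{eq:params}
\eps\le\tfrac14,\qquad \eps r=2m^2\ell,\qquad 2m^4h\le k^5\le2^P .
\end{equation}

We walk down from the root and carry the following information.

\begin{definition}
A \emph{state} consists of a vertex $v$ of $T$, a set $U\subseteq N$, and, for every placement $\ph$ into $U$, a role $e_\ph$ and an integer $j_\ph\ge0$ such that
\[
\ph(e_\ph)\notin W^\ph_{j_\ph}(v).
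\]
We call $\ph(e_\ph)$ the \emph{victim} and $j_\ph$ the \emph{margin} of $\ph$. The \emph{guard set} $\Gamma_\ph$ consists of the players who beat the victim under $w_\ph$. A child $u$ of $v$ \emph{blocks} $\ph$ if $W^\ph_{j_\ph}(u)\subseteq\Gamma_\ph$. The \emph{potential} of the state is
\[
\Phi=\sum_{\ph}(1+\eps)^{4r-j_\ph},
\]
where the sum is over all placements into $U$.
\end{definition}

The guard set is a subset of $\ph(V)$ that does not contain the victim. If $u$ blocks $\ph$, then $\Gamma_\ph$ is $j_\ph$-secure at $u$. Lemma~\ref{lem:basic} tells us what a step costs.

\begin{observation}\label{obs:step}
Let $u,u'$ be the children of $v$. The victim of $\ph$ is not in $W^\ph_{j_\ph-1}(u)$. If $u'$ does not block $\ph$, then the victim is not in $W^\ph_{j_\ph}(u)$ either.
\end{observation}

At a leaf, the label cannot be the victim of any placement. We therefore head for players who are victims of many placements.

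\begin{definition}
In a state, a \emph{fan} at $a\in U$ is a set of placements into $U$ that all have victim $a$ and whose images pairwise intersect only in $a$. The \emph{degree} of $a$ is the largest size of a fan at $a$. A \emph{$(b,d)$-guide} is a set $G\subseteq U$ that is $b$-secure at $v$ and all of whose members have degree at least $d$.
\end{definition}

Here $d$ need not be an integer. Note that the guard sets of a fan are pairwise disjoint. The first lemma produces guides.

\begin{lemma}\label{lem:guide}
Let $t\ge m^3$. If a state has at least $t$ pairwise disjoint subsets of $U$ that are $b$-secure at its vertex, then one of them is a $(b,t/m^3)$-guide.
\end{lemma}
\begin{proof}
Let $d=t/m^3\ge1$, and let $L$ be the set of players in $U$ of degree less than $d$. It suffices to show $|L|<t$. For $a\in L$, take a largest fan at $a$, and let $C_a$ be the union of its images without $a$. Then $|C_a|<(m-1)d$. By maximality, the image of every placement with victim $a$ meets $C_a$.

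Suppose that $|L|\ge m^3d$, and let $\ph$ be a uniformly random placement into $L$. The probability that $\ph(y)\in C_{\ph(x)}$ for some distinct roles $x,y$ is less than
\[
m(m-1)\cdot\frac{(m-1)d}{m^3d-1}\le1 .
\]
Hence some placement into $L$ has no such pair of roles. Its victim $a$ lies in $L$ and its image misses $C_a$, a contradiction.
\end{proof}

The second lemma descends $r$ levels while dividing the degree bound by only $2m^3$.

\begin{lemma}\label{lem:descent}
Consider a state with potential $\Phi$ and all margins at least $3r$ that has a $(b,d)$-guide, where $q\le b\le r$ and $d\ge2m^3$. Then there is a state at a vertex $r$ levels lower that has potential at most $3\cdot2^{m^2}\Phi$ and a $(b-q,\ d/(2m^3))$-guide.
\end{lemma}
\begin{proof}
Let $G$ be the guide. For each $a\in G$, fix a fan at $a$ of size at least $d$. The set $U$ does not change in this proof.

\medskip\noindent\emph{The walk.}
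We walk down at random for $r$ steps, stopping early if we reach a leaf. In each step, one child is \emph{preferred}. We go to the other child with probability $2\eps$, and call this a \emph{deviation}. By Lemma~\ref{lem:secure}, we can choose the preferred children so that after $i\le b$ deviations, $G$ is $(b-i)$-secure at the current vertex. After more than $b$ deviations, we choose them arbitrarily.

\medskip\noindent\emph{Updating the state.}
For each placement $\ph$, we keep a set $X_\ph$ of roles, initially $V$. When we step to a child $u$ with sibling $u'$, we do the following.
\begin{itemize}
\item If $u$ blocks $\ph$, then $\ph$ makes a \emph{switch}. We delete from $X_\ph$ all roles that do not beat $e_\ph$. Then we replace $e_\ph$ by its successor on a shortest directed path in $H$ from $e_\ph$ to $X_\ph$. The margin is unchanged.
\item If $u'$ blocks $\ph$ and $u$ does not, then $\ph$ suffers a \emph{loss}: its margin decreases by one.
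\item If neither child blocks $\ph$, nothing changes.
\end{itemize}
All margins stay at least $2r$. We check that a switch is well defined. Let $z$ be a vertex that was entered with a switch of $\ph$, possibly $z=u$. Since $u$ is fewer than $r$ levels below $z$, Lemma~\ref{lem:basic}(a) shows that the honest winner at $u$ under $w_\ph$ lies in the guard set that $\ph$ had just before entering $z$. So this winner has a role that survives all deletions, and $X_\ph$ is nonempty. Moreover, $e_\ph\notin X_\ph$ after the deletion, and $H$ is strongly connected. Hence the successor exists.

After a switch, the new victim is beaten by the old one. It therefore lies outside the old guard set, and thus outside $W^\ph_{j_\ph}(u)$. Together with Observation~\ref{obs:step}, this shows that we have a state after every step.

Each placement switches at most $m^2$ times. Indeed, at most $m-1$ switches shrink $X_\ph$, and the first switch is one of them. Every other switch reduces the distance from $e_\ph$ to $X_\ph$ by one, so at most $m-1$ of those occur in a row.

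\medskip\noindent\emph{The potential.}
Let $\lambda_\ph$ and $\sigma_\ph$ count the losses and switches of $\ph$ so far, and let $Z_\ph=(1+\eps)^{\lambda_\ph}2^{-\sigma_\ph}$. If both children block $\ph$, or neither does, then $Z_\ph$ does not increase. If exactly one child blocks $\ph$, we enter it with some probability $p\ge2\eps$, because $\eps\le1/4$. In expectation, $Z_\ph$ is then multiplied by
\[
\frac p2+(1-p)(1+\eps)\ \le\ 1+\eps-\frac p2\ \le\ 1 .
\]
At the end of the walk, we thus have $\mathbb E[(1+\eps)^{\lambda_\ph}]\le2^{m^2}\,\mathbb E[Z_\ph]\le2^{m^2}$. So the expected final potential is at most $2^{m^2}\Phi$. The expected number of deviations is at most $2\eps r=q/3$. By Markov's inequality, some outcome has final potential at most $3\cdot2^{m^2}\Phi$ and at most $q$ deviations. Fix this outcome and let $v'$ be its last vertex. Then $G$ is $(b-q)$-secure at $v'$.

\medskip\noindent\emph{The new guide.}
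Suppose that $\ph$ has switched. Its original guard set was $2r$-secure at the vertex of its first switch. By Lemma~\ref{lem:secure}, this set is $r$-secure at $v'$.

We claim that $v'$ is not a leaf. Otherwise, its label $a$ lies in $G$. Take a placement in the fixed fan at $a$. If it has not switched, then $a$ is still its victim, which is impossible at a leaf labeled $a$. If it has switched, then its original guard set is secure at $v'$ and so contains $a$, which is also impossible. Hence the walk took $r$ steps.

If each fixed fan has at least $d/2$ placements that have not switched, then $G$ is a $(b-q,d/2)$-guide at $v'$. Otherwise, at least $d/2$ placements of one fan have switched. Their original guard sets are pairwise disjoint and $r$-secure at $v'$, so Lemma~\ref{lem:guide} gives an $(r,d/(2m^3))$-guide. Either is a $(b-q,d/(2m^3))$-guide.
\end{proof}

Each descent uses up some of the security of the guide. The third lemma restores it. This costs a factor of order $h$ in the degree bound, but it is needed only once every $P$ descents.

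\begin{lemma}\label{lem:refill}
Consider a state with potential $\Phi$ and all margins at least $3r$ that has a $(0,d)$-guide, where $d\ge2m^4h$. Then there is a state at a lower vertex that has potential at most $2\Phi$ and an $(r,\ d/(2m^4h))$-guide.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:secure}, the guide contains the label $a$ of some leaf in the subtree of the current vertex. Fix a fan at $a$ of size at least $d$, and let $t=d/(2mh)\ge m^3$. We walk towards this leaf and maintain a set $U'$, initially $U\setminus\{a\}$. Call a placement \emph{active} if its image lies in $U'$, or if it belongs to the fixed fan and its image lies in $U'\cup\{a\}$. The guard sets of active placements lie in $U'$. We maintain that every active $\ph$ satisfies $\ph(e_\ph)\notin W^\ph_{j_\ph}(v)$ at the current vertex $v$, with its original role and margin.

At an inner vertex, choose for each child a maximal family of active placements that are blocked by this child and have pairwise disjoint guard sets. There are two cases.
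\begin{itemize}
\item One of the families has size at least $t$. We move to the corresponding child and stop. We keep the placements into $U'$ and decrease their margins by one. By Observation~\ref{obs:step}, this is a state, and its potential is at most $(1+\eps)\Phi$. The guard sets of the family are $r$-secure at the child. Lemma~\ref{lem:guide} gives an $(r,t/m^3)$-guide, as required.
\item Both families have size less than $t$. We remove all their guard sets from $U'$, which removes fewer than $2tm$ players. By maximality, no placement that is still active is blocked by either child. We take one step towards the leaf. Observation~\ref{obs:step} shows that the invariant is preserved.
\end{itemize}
Suppose that the first case never occurs. Then we reach the leaf after removing fewer than $2tmh=d$ players. Each of them lies in the image of at most one placement of the fan. So some placement with victim $a$ is still active at a leaf labeled $a$, which contradicts the invariant.
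\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start at the root with any set $U$ of $2^\ell$ players. Since $4r\le k$, the hypothesis of the theorem gives every placement a victim with margin $4r$. The potential is at most $2^{m\ell}$. Since $T$ is $k$-robust, every singleton is $r$-secure at the root. Lemma~\ref{lem:guide} gives an $(r,2^\ell/m^3)$-guide.

Let $M=\lfloor\ell/(5\log m)\rfloor-1$. We apply Lemma~\ref{lem:descent} $M$ times, and we apply Lemma~\ref{lem:refill} after every $P$-th of these applications. We check inductively that their hypotheses hold.
\begin{itemize}
\item \emph{Security.} It starts at $r$, drops by $q$ per descent, and is reset to $r$ after $P\le r/q$ descents. So it lies between $q$ and $r$ before every descent, and it is never negative.
\item \emph{Degree.} In both lemmas, the hypothesis on $d$ says that the resulting degree bound is at least one. By~\eqref{eq:params}, every degree bound that results is at least
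\[
\frac{2^\ell}{m^3\,(2m^3)^M\,(2m^4h)^{M/P}}\ \ge\ \frac{2^\ell}{(4m^3)^{M+1}}\ \ge\ \frac{2^\ell}{m^{5(M+1)}}\ \ge\ 1 .
\]
\item \emph{Margins.} Since $M\le\ell$ and $m\ge3$, the potential never exceeds
\[
2^{m\ell}\bigl(6\cdot2^{m^2}\bigr)^M\ \le\ 2^{(m^2+m+3)\ell}\ \le\ 2^{2m^2\ell}\ =\ 2^{\eps r}\ \le\ (1+\eps)^r .
\]
This bounds each term $(1+\eps)^{4r-j_\ph}$ of the potential. So all margins are at least $3r$ whenever one of the lemmas is applied.
\end{itemize}
We reach depth at least $Mr$. Since $\ell\ge20\log m$, we have $M\ge\ell/(10\log m)$. With $r\ge k/5$, this gives $h\ge k\ell/(50\log m)$.
\end{proof}

\subsection{The Case of Few Manipulations}\label{sec:small}

The walk above spends some manipulations in each descent, so its bound weakens when $k$ is much smaller than $\log n$. For stable trees, we can cover this range by using large top cycles.

\begin{theorem}\label{thm:small}
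For $k\ge2$, every $k$-stable tree has height $\Omega\bigl(k\log n/\log(k\log n)\bigr)$.
\end{theorem}

We need the following special case of an inequality of Finner~\cite{Fin92}; see also~\cite{GLSS15}.

\begin{lemma}[\cite{Fin92}]\label{lem:finner}
Consider finitely many independent random variables and finitely many events $E_i$, each determined by a specified subset of the variables. If every variable lies in at most $t$ of these subsets, where $t\ge1$, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/t}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $T$ be $k$-stable of height $h$. Set
\[
K=2\log n+3,\qquad s=\lfloor2K\ln n\rfloor+1,\qquad B=(k+1)^2s .
\]
We show that $B^{h/k+2}\ge n$. Since $h>k$ by Observation~\ref{obs:height}, this gives $3h\ge k\log n/\log B$, which proves the theorem. Assume for contradiction that $B^{h/k+2}<n$.

The \emph{frontier} of an inner vertex $v$ consists of its descendants at distance $k$ and the leaves below it at smaller distance. It has at most $2^k$ members, and their subtrees contain all leaves below $v$. We say that a player \emph{occurs} in a vertex if it labels a leaf of the subtree of that vertex.

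\medskip\noindent\emph{Choosing the strong players.}
Initially, all players are \emph{live} and only the root is \emph{marked}. A vertex is live if a live player occurs in it. We apply the following rules as long as possible.
\begin{enumerate}
\item If a marked leaf is live, its label ceases to be live.
\item Let $v$ be a marked live inner vertex such that $A_v$ is not yet defined or at most half of its members are live. Set $A_v$ to be the set of live members of the frontier of $v$. Call a player \emph{popular} for $v$ if it occurs in at least $|A_v|/(2K)$ members of $A_v$. Choose $S_v\subseteq A_v$ of size at most $s$ such that every popular player occurs in a member of $S_v$. For each $u\in S_v$, mark $u$. Also, for each vertex $z$ hanging off the path from $v$ to $u$, mark one member of the frontier of $v$ in the subtree of $z$.
\end{enumerate}
The set $S_v$ exists, because $s$ independent uniform samples from $A_v$ miss some popular player with probability at most $n\exp(-s/(2K))<1$.

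Whenever the second rule is repeated at $v$, the size of $A_v$ is at least halved. So it is applied to $v$ at most $k+1$ times, and $v$ marks at most $B$ vertices in total. Every inner vertex marked by $v$ lies $k$ levels below $v$. Hence at most $B^{h/k+2}<n$ vertices are ever marked. In particular, some player stays live, and so does the root. From now on, all notions refer to the end of the process. No marked leaf is live then.

\medskip\noindent\emph{Choosing the results.}
Give every live player an independent uniform color in $\mathbb Z_3$. Color $c+1$ beats color $c$, live players beat all other players, and in the remaining games the smaller number wins. The honest winner at a live vertex is live. Its color is a function of the colors of the live players occurring in that vertex, and it increases by one if all these colors do. Hence it is uniform.

Call a marked live vertex $v$ \emph{scattered} if no member of $S_v$ is live. In that case, no popular player for $v$ is live. Let $A'$ be the set of live members of $A_v$. Since $|A'|>|A_v|/2$, every live player occurs in fewer than $|A'|/K$ members of $A'$. By Lemma~\ref{lem:finner}, a given color is missing among the honest winners at $A'$ with probability at most $(2/3)^K$. As $3n(2/3)^K<1$, we can fix a coloring in which no color is missing for any scattered vertex.

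\medskip\noindent\emph{All three colors can win.}
We show by induction, from the leaves to the root, that $W_k(v)$ contains all three colors for every marked live vertex $v$. If $v$ is scattered, this follows from Lemma~\ref{lem:basic}(a). Otherwise, some $u\in S_v$ is live, and $W_k(u)$ contains all colors by induction. Fix a color $c$. By~\eqref{eq:rec}, if $c$ appears in $W_k$ at a vertex, then it appears in $W_k$ at the parent, unless all of $W_k$ at the sibling has color $c+1$. So it suffices to show that this exception holds at no vertex $z$ hanging off the path from $v$ to $u$.

Suppose that all players in $W_k(z)$ have color $c+1$. By Lemma~\ref{lem:basic}(a), so do all honest winners at most $k$ levels below $z$. Let $u'$ be the member of the frontier of $v$ that was marked for $z$. Its honest winner has color $c+1$, so $u'$ is live. By induction, $W_k(u')$ contains a player of color $c+2$. This player beats the honest winners at all vertices hanging off the path from $z$ to $u'$. It therefore lies in $W_k(z)$, a contradiction.

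The root is marked and live, so $|W_k(T)|\ge3$. This contradicts stability.
\end{proof}

\subsection{Combining the Bounds}

\begin{corollary}\label{cor:stable}
Let $n\ge4$ and $k\ge2$. The least height of a $k$-stable tree is at most $(2k+1)\lceil\log n\rceil$ and is $\Omega(k\log n/\log\log n)$. If $k\ge\log n\log\log n$, then it is $\Theta(k\log n)$.
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. A $k$-stable tree satisfies the hypotheses of Theorem~\ref{thm:main} with $H$ a three-cycle. If $k\ge\log n\log\log n$, then $k/\log k=\Omega(\log n)$, so that theorem and Observation~\ref{obs:height} give height $\Omega(k\log n)$. For smaller $k$, apply Theorem~\ref{thm:small}.
\end{proof}

\begin{corollary}\label{cor:solutions}
Let $F$ be a tournament solution determined by the top cycle. If $F$ is the top cycle, then it can be $k$-guaranteed with height $O(\log n+k)$. Otherwise, there is $c_F>0$ such that for all $n,k\ge2$, every tree that $k$-guarantees $F$ has height at least $c_F\,k\min\{\log n,\ k/\log k\}$.
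\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:emz} and Proposition~\ref{prop:tc}. If $F$ is not the top cycle, there is a strongly connected tournament graph $H$ with a vertex outside $F(H)$. It has at least three vertices. A tree $T$ that $k$-guarantees $F$ is $k$-robust, and for every placement $\ph$ of $H$ we have $W^\ph_k(T)\subseteq\ph(F(H))\subsetneq\ph(V)$. Apply Theorem~\ref{thm:main} and Observation~\ref{obs:height}.
\end{proof}

For $k=\lceil\log n\rceil$, this bound is $\Omega(\log^2n/\log\log n)$, which rules out height $O(\log n+k)$. Theorem~\ref{thm:informal} follows from the two corollaries.

\section{Conclusion}

Trees of height $O(\log n+k)$ can confine the winner to the top cycle. They cannot make the winner independent of manipulation, and they cannot guarantee any finer tournament solution determined by the top cycle. For $k\ge\log n\log\log n$, stability costs as much height as protecting every game separately, up to a constant factor. Several questions remain.
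\begin{itemize}
\item Is the least height of a $k$-stable tree $\Theta(k\log n)$ for all $k$? For $k<\log n\log\log n$, our bounds leave a gap of at most a factor $O(\log\log n)$.
\item Our bounds concern the height, and hence the number of games in complete trees. Can a very unbalanced $k$-stable tree have only $2^{O(k)}n^{O(1)}$ games?
\item In our hard instances, every possible winner beats all players outside the top cycle. Can height $O(\log n+k)$ guarantee a winner who beats a constant fraction of all players?
\end{itemize}

\end{document}
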